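# Online Active Linear Regression via Thresholding: Sharp Bounds for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who sees $n$ independent covariate vectors in $\mathbf R^d$, one at a time, and may label $k$ of them to fit a linear model. For symmetric subgaussian data and a balanced threshold, Riquelme, Johari and Zhang showed that the error exceeds its population value by a factor $1+O(\sqrt{(d+\log(1/\delta))/k})$ with probability $1-\delta$. We reduce this factor to $1+O(d/k+\sqrt{\log(1/\delta)/k})$, assuming only bounded kurtosis, and prove that both terms are necessary. We also give a bound that holds for every distribution. Finally, we show that a fixed ellipsoidal threshold always competes with the best subset chosen in hindsight, once $O(d\log(d/\delta)+\sqrt{k\log(1/\delta)})$ observations are withheld from the competitor. For log-concave data this rule is near-optimal among all algorithms, and it can beat every balanced threshold by a factor of order $d$.

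## 1 Introduction

This paper concerns *online active learning* for linear regression, where covariates are cheap, responses are expensive, and each labeling decision is final. For example, a factory may record sensor readings for every item it produces but send only a few items to a laboratory. Each item has to be pulled from the line as it passes, and the aim is to learn how the readings predict the laboratory result.

Riquelme, Johari and Zhang [18] proposed labeling an observation when a weighted norm of it exceeds a threshold. The weights are *balanced*, so that the selected whitened observations have second moment matrix $\phi I$. Their main theorem treats subgaussian data with symmetric marginals. It states that the matrix $\mathbf X$ of $k$ selected observations satisfies

$$\mathrm{Tr}\big(\Sigma(\mathbf X^T\mathbf X)^{-1}\big)\le \frac{d}{(1-\alpha)^2\,\phi k},\qquad \alpha\asymp\sqrt{\frac{d+L}{k}},\qquad L=\log\frac e\delta, \tag{1}$$

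with probability $1-\delta$. The implied constant depends on the subgaussian norm of the selected observations.

We make three contributions. First, we strengthen (1). For any fixed selection rule whose selected observations have second moment matrix $H$ and kurtosis $\kappa$, the right-hand side can be replaced by

$$\frac{\mathrm{Tr}(H^{-1})}{k-C\big(\kappa d+\sqrt{\kappa kL}\big)}.$$

At constant confidence and kurtosis, a relative loss $\varepsilon$ therefore needs $O(d/\varepsilon+1/\varepsilon^2)$ labels instead of $O(d/\varepsilon^2)$. With no distributional assumption, the error is at most its population value after trimming $C(d+\sqrt{kL})$ observations (Theorem 3.1).

Second, we replace the balance condition by a fixed-point equation for an ellipsoid. For every distribution, the resulting rule attains a trimmed version of the lower bound that applies to all algorithms (Theorem 3.3). This gives a comparison with the best subset in hindsight (Corollary 4.2). It also gives near-optimality for all log-concave distributions, uniformly in $n$ (Corollary 3.4).

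Third, we prove matching lower bounds (Theorem 4.3). No algorithm, online or offline, improves the order of the loss in Theorem 3.1. No fixed rule avoids the additional logarithm in Theorem 3.3.

The population form of the problem is the theory of optimal bounded designs [21], where ellipsoidal thresholds are classical. Pronzato [16] and Pronzato and Wang [17] gave sequential rules that converge to the optimal bounded design. Their guarantees are asymptotic, with $d$ and $k/n$ fixed. When the whole pool is visible, $k=O(d/\varepsilon)$ labels suffice to round a fractional A-optimal design [13, 8]; see also [22]. Sabato and Munos [19] study active regression with misspecified models.

Bound (1) is proved through the smallest eigenvalue of $\mathbf X^T\mathbf X$. Oliveira's inequality [14] extends that argument to bounded kurtosis. It retains the term $\sqrt{d/k}$, which is the true order for the smallest eigenvalue even for Gaussian data. The closest result to Theorem 3.1 is due to Mourtada [12], who obtains a factor $1+O(d/k)$ for the *expected* trace under passive sampling. He assumes fourth moments and a small-ball condition at every scale, which excludes all discrete distributions. Theorem 3.1 needs no small-ball condition and has the optimal dependence on $\delta$. For $n=k$ it also bounds the quantiles of the trace that appear in the minimax theory of [4].

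Section 2 fixes notation. Section 3 gives the algorithm and the upper bounds, Section 4 the lower bounds, and Section 5 the remaining questions. Complete proofs are in the appendix.

## 2 Problem Definition

The observations $X^1,\dots,X^n\in\mathbf R^d$ are i.i.d. from a known distribution $\mathbf D$. The responses are $Y=X^T\beta^*+\epsilon$, with independent $\mathcal N(0,\sigma^2)$ noise. An algorithm labels a set $S$ of at most $k\le n$ observations, chosen on the basis of the covariates. It is *online* if it decides on each observation before seeing the next, and *offline* if it sees all $n$ first.

Our only standing assumption is that $\Sigma=\mathbf E XX^T$ exists and is invertible. We whiten the data, so that $\Sigma=I$. Given the selected covariates, the excess prediction error of least squares has mean $\sigma^2\mathcal R(S)$, where

$$\mathcal R(S)=\mathrm{Tr}\Big(\Big(\sum_{i\in S}X^i{X^i}^T\Big)^{-1}\Big).$$

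This is the left-hand side of (1). The trace of the inverse of a singular matrix is taken to be $+\infty$.

Throughout, $\delta\in(0,1)$ and $L=\log(e/\delta)$. The letters $c,C$ denote positive absolute constants, and $G$ denotes a symmetric positive definite matrix.

## 3 Algorithm and Main Results

We first introduce the benchmark in which the results are stated. In place of an eigenvalue bound, we use the identity

$$\mathrm{Tr}(M^{-1})=\sup_{G}\frac{(\mathrm{Tr}\,G)^2}{\mathrm{Tr}(G^2M)},\qquad M\succeq0, \tag{2}$$

which follows from Cauchy–Schwarz. It says that a design is good when $\sum_{i\in S}\|GX^i\|^2$ is large for every $G$.

Let $\mu$ be a finite measure on $\mathbf R^d$ of mass at least $k$. Write

$$q_{G,\mu}(s)=\inf\big\{y\ge0:\ \mu\{x:\|Gx\|^2>y\}\le s\big\}$$

for the value of $\|Gx\|^2$ at rank $s$ from the top. For $0\le m<k$, define

$$T_m(G,\mu)=\int_m^kq_{G,\mu}(s)\,ds,\qquad V_m(\mu)=\sup_G\frac{(\mathrm{Tr}\,G)^2}{T_m(G,\mu)}.$$

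Set $V_m=\infty$ for $m\ge k$. Thus $T_m$ adds up the $k$ largest values, leaving out the top $m$. We will see that $V_0(n\mathbf D)$ is a lower bound on the expected error of every algorithm.

Some trimming is needed in any bound that holds for all distributions. An enormous observation of probability much less than $1/n$ can make $V_0$ small, although it almost never appears in the stream.

### 3.1 Thresholding Algorithm

A *rule* is a measurable function $a:\mathbf R^d\to[0,1]$ with $\mathbf E\,a(X)=k/n$. It induces the distribution $\bar{\mathbf D}(dx)=(n/k)\,a(x)\,\mathbf D(dx)$, whose second moment matrix we denote by $H$.

> **Algorithm 1.** Input: a rule $a$.
> 1. Start with $S=\emptyset$.
> 2. For $i=1,\dots,n$: if $|S|<k$, label $X^i$ and add $i$ to $S$ with probability $a(X^i)$.
> 3. Return the least squares estimate computed on $S$.

A *threshold rule for $G$* is a rule such that, for some $\Gamma\ge0$, we have $a(x)=1$ when $\|Gx\|>\Gamma$ and $a(x)=0$ when $\|Gx\|<\Gamma$. If $\mathbf D$ has a density, no randomization is needed. The rule of [18] uses a diagonal matrix of weights. That paper also spends any unused budget at the end of the stream. Doing so can only decrease $\mathcal R(S)$, so our upper bounds cover that variant.

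We use two standard rearrangement facts. The first is

$$T_0(G,n\mathbf D)=\max_a\ k\,\mathrm{Tr}(G^2H). \tag{3}$$

The maximizers are exactly the threshold rules for $G$, and for them $q_{G,k\bar{\mathbf D}}=q_{G,n\mathbf D}$ on $(0,k)$. The second is that, for every rule,

$$T_m(G,k\bar{\mathbf D})=\min\Big\{\int\|Gx\|^2d\nu:\ 0\le\nu\le k\bar{\mathbf D},\ \nu(\mathbf R^d)\ge k-m\Big\}. \tag{4}$$

By (2) and (4), $V_m(k\bar{\mathbf D})$ is the worst value of $\mathrm{Tr}\big((\int xx^Td\nu)^{-1}\big)$ after removing mass $m$ from $k\bar{\mathbf D}$. In particular, $V_0(k\bar{\mathbf D})=\mathrm{Tr}(H^{-1})/k$. Since $k\bar{\mathbf D}\le n\mathbf D$, we also have $V_m(n\mathbf D)\le V_m(k\bar{\mathbf D})$.

### 3.2 Main Theorem

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every distribution $\mathbf D$ and every rule, the set $S$ selected by Algorithm 1 satisfies the following.*

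*(a) With probability at least $1-\delta$,*

$$\mathcal R(S)\le V_m(k\bar{\mathbf D}),\qquad m=C\big(d+\sqrt{kL}\big).$$

*(b) Suppose that $H$ is invertible and $\mathbf E_{\bar{\mathbf D}}(v^TX)^4\le\kappa\,(v^THv)^2$ for all $v$. Then, with probability at least $1-\delta$,*

$$\mathcal R(S)\le\frac{\mathrm{Tr}(H^{-1})}{k-C\big(\kappa d+\sqrt{\kappa kL}\big)},$$

*provided the denominator is positive.*

In the setting of [18], $H=\phi I$, and $\kappa$ is at most a constant times the fourth power of the subgaussian norm of $X/\sqrt\phi$ under $\bar{\mathbf D}$. Part (b) then gives (1) with $\alpha$ of order $d/k+\sqrt{L/k}$. The theorem also accounts for the possibility that fewer than $k$ observations pass the rule.

For Gaussian data all constants are absolute. The proof is in Appendix D.

**Corollary 3.2.** *Let $\mathbf D=\mathcal N(0,I)$. Choose $\Gamma$ with $\mathbf P(\chi^2_d\ge\Gamma^2)=k/n$, and put $\phi=\mathbf E[\chi_d^2\mid\chi^2_d\ge\Gamma^2]/d$. If $k>C(d+\sqrt{kL})$, then the rule $\|x\|\ge\Gamma$ gives*

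$$\mathcal R(S)\le\frac{d}{\phi\,\big(k-C(d+\sqrt{kL})\big)}$$

*with probability at least $1-\delta$. Moreover, $V_0(n\mathbf D)=d/(\phi k)$.*

### 3.3 Choosing the Ellipsoid

Theorem 3.1 evaluates a given rule. If the optimal bounded design has bounded kurtosis, part (b) already gives a near-optimal algorithm (see Theorem 4.1(a)). In general, however, that design may rely on rare observations or leave some direction almost unsampled. We now construct a rule that guards against both problems.

Set

$$\Lambda=\log\frac{ed}{\delta},\qquad\gamma=\frac1{16\Lambda},\qquad m=\big\lceil34\,d\Lambda+3\sqrt{kL}\big\rceil,\qquad N=\big\lceil k-\sqrt{2kL}\big\rceil. \tag{5}$$

We look for a matrix $G$, a number $b\ge0$ and a threshold rule for $G$ such that

$$n\mathbf D\{\|Gx\|^2>b\}\le m\le n\mathbf D\{\|Gx\|^2\ge b\}, \tag{6}$$

$$G^{-1}=N\,\mathbf E_{\bar{\mathbf D}}\big[w(X)XX^T\big],\qquad w(x)=\min\Big\{1,\ \frac b{\|Gx\|^2},\ \frac\gamma{x^TGx}\Big\}, \tag{7}$$

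with $w(0)=1$. The weight $w$ limits both the effect of one observation on the error and its leverage. Equation (7) is modeled on Maronna's M-estimators of scatter [10]. The weights serve only to choose $G$; the final estimate is ordinary least squares.

**Theorem 3.3.** *Let $\mathbf D$ be any distribution, and let $m$ be as in (5). If $V_m(n\mathbf D)<\infty$, then (6)–(7) have a solution. For every solution, Algorithm 1 satisfies*

$$\mathcal R(S)\le V_m(n\mathbf D)$$

*with probability at least $1-\delta$.*

This benchmark involves only $\mathbf D$, and it is at most $V_m(k\bar{\mathbf D})$ for every rule. When the tails of $\mathbf D$ are regular, trimming costs little.

**Corollary 3.4.** *Suppose that $\mathbf D$ has a log-concave density, and let $m<k$ be as in (5). Suppose also that $\rho=C\frac mk\log^2\frac{ek}m<1$. Then the rule of Theorem 3.3 satisfies $\mathcal R(S)\le V_0(n\mathbf D)/(1-\rho)$ with probability at least $1-\delta$.*

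The choice of ellipsoid affects the leading term. Let $X_1$ be uniform on $[-\sqrt3,\sqrt3]$, and let $X_2,\dots,X_d$ be standard Gaussians, all independent. This distribution is symmetric, subgaussian and log-concave. A balanced rule has $\phi\le3$, so by Jensen's inequality its expected error is at least $d/(3k)$.

Thresholding only the Gaussian coordinates gives $H=\mathrm{diag}(1,\phi',\dots,\phi')$, with $\phi'\to\infty$ as $n/k\to\infty$. Hence $V_0(n\mathbf D)\le(1+o(1))/k$. For fixed $d$ and $\delta$, Corollary 3.4 gives error at most $(1+o(1))/k$ as $k$ and $n/k$ grow, a gain of a factor $d/3$.

### 3.4 Proof of Theorem 3.1

We outline the argument here and give it in full in Appendices A and B. Let $G$ be the inverse of the sample information matrix. The trace of $G$ equals the sum of $\|GZ_i\|^2$ over the sample points $Z_i$. By exchangeability, this sum can be compared with the integral of $\|Gx\|^2$ over a fresh point $x$, discounted by the influence that $x$ would have on $G$.

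We multiply this comparison by a truncated high power of $\mathrm{Tr}\,G$, which turns it into a tail bound. A separate lemma shows that, for any distribution, the discount removes mass at most $C(d+\sqrt{kL})$. Equation (4) then gives part (a). In part (b), the smallest eigenvalue is needed only up to a constant factor, and only to bound the discount. This is why no term $\sqrt{d/k}$ appears.

## 4 Lower Bound

We first relate the benchmarks to offline algorithms. Part (a) below is standard bounded design theory [21, 16], and the lower bound in [18] uses the same argument with $G=I$. The proof is in Appendix E.

**Theorem 4.1.** *Let $\mathbf D$ be any distribution.*

*(a) Every offline algorithm has $\mathbf E\,\mathcal R(S)\ge V_0(n\mathbf D)$. Moreover, $V_0(n\mathbf D)=\min_a\mathrm{Tr}(H^{-1})/k$, and a threshold rule attains the minimum.*

*(b) Let $0\le m<k$ be an integer and let $L\le k$. With probability at least $1-\delta$, there is a set $R$ of at most $m+\lceil4\sqrt{kL}\rceil$ indices such that*

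$$\mathcal R(S')\ge\Big(1-\frac mk\Big)V_m(n\mathbf D)\qquad\text{whenever }|S'|\le k\text{ and }S'\cap R=\emptyset.$$

Combining part (b) with Theorem 3.3 gives a comparison on the realized stream. If $V_m(n\mathbf D)=\infty$, part (b) alone gives it, for any rule.

**Corollary 4.2.** *Let $m<k$ be as in (5). For every $\mathbf D$ there is a threshold rule such that, with probability at least $1-2\delta$,*

$$\mathcal R(S)\le\frac k{k-m}\ \max_{|R|\le3m}\ \min_{|S'|\le k,\ S'\cap R=\emptyset}\mathcal R(S').$$

The next theorem shows that the losses in Section 3 have the right order. The proof is in Appendix F.

**Theorem 4.3.**

*(a) Let $\kappa\ge6$, $L\ge360$ and $n\ge k\ge2\kappa(d+L)$. There are a distribution and a threshold rule satisfying the moment hypothesis of Theorem 3.1(b) such that, with probability greater than $\delta$, every set $S'\subseteq\{1,\dots,n\}$ has*

$$\mathcal R(S')\ge\frac{\mathrm{Tr}(H^{-1})}{k-c\big(\kappa d+\sqrt{\kappa kL}\big)}.$$

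*For $\kappa=6$, the same event gives $\mathcal R(S')>V_m(k\bar{\mathbf D})\ge V_m(n\mathbf D)$ for all $m\le c(d+\sqrt{kL})$.*

*(b) Let $d\ge4$, $\delta\le1/2$, $k\le\frac d4\log\frac d{4\delta}$ and $n\ge dk$. There is a distribution with $V_m(n\mathbf D)\le d/(k-m)$ for all $m<k$, on which Algorithm 1 with any rule has $\mathcal R(S)=\infty$ with probability greater than $\delta$.*

At the largest $k$ allowed in part (b), we have $d+\sqrt{kL}=o(k)$ as $d\to\infty$. The term $d\log(d/\delta)$ in Theorem 3.3 is therefore necessary for fixed rules.

## 5 Conclusion

Thresholding loses the equivalent of $O(d+\sqrt{k\log(1/\delta)})$ observations relative to its population value, for every distribution, and this order is optimal. With one more logarithmic factor on $d$, a single ellipsoid competes with the whole pool.

Two questions remain open. We do not know how far a rule that changes over time can reduce the logarithm in Theorem 3.3. Also, the ellipsoid comes from a fixed-point theorem, and we do not give an efficient procedure for computing it.

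## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

[2] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 39, 2011.

[3] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13, 1998.

[4] A. El Hanchi, C. J. Maddison, and M. A. Erdogdu. Minimax linear regression under the quantile risk. *COLT*, 2024.

[5] O. Guédon. Kahane–Khinchine type inequalities for negative exponent. *Mathematika*, 46, 1999.

[6] S. Karlin, F. Proschan, and R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics*, 11, 1961.

[7] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44, 2015.

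[8] L. C. Lau and H. Zhou. A local search framework for experimental design. *SIAM Journal on Computing*, 51, 2022.

[9] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4, 1993.

[10] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 4, 1976.

[11] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

[12] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50, 2022.

[13] A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.

[14] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016.

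[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[16] L. Pronzato. On the sequential construction of optimum bounded designs. *Journal of Statistical Planning and Inference*, 136, 2006.

[17] L. Pronzato and H. Wang. Sequential online subsampling for thinning experimental designs. *Journal of Statistical Planning and Inference*, 212, 2021.

[18] C. Riquelme, R. Johari, and B. Zhang. Online active linear regression via thresholding. *AAAI*, 2017. arXiv:1602.02845.

[19] S. Sabato and R. Munos. Active regression by stratification. *NIPS*, 2014.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[21] H. P. Wynn. Optimum submeasures with applications to finite population sampling. In *Statistical Decision Theory and Related Topics III*, 1982.

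[22] M. Yang, W. Zheng, J. Stufken, M.-C. Chang, T. Tian, and X. Wang. Nearly optimal subdata selection. arXiv:2604.23930, 2026.

# Appendix

## A Preliminaries

**Reduction to an i.i.d. sample.** In Theorems 3.1 and 3.3 we may assume $L\le k/8$, since otherwise the statements are vacuous. Let $N=\lceil k-\sqrt{2kL}\rceil$, so that $k/2\le N\le k$.

Continue the stream forever, and let each observation $X$ pass with probability $a(X)$. The passing observations $Z_1,Z_2,\dots$ are i.i.d. from $\bar{\mathbf D}$. The number that pass among the first $n$ is binomial with mean $k$. By the Chernoff bound, it is less than $N$ with probability at most $e^{-L}=\delta/e$. Outside this event,

$$\mathcal R(S)\le\mathrm{Tr}\Big(\Big(\sum_{i\le N}Z_iZ_i^T\Big)^{-1}\Big). \tag{8}$$

**Truncated quadratic forms.** Fix $\eta>0$ and put $W_j=\eta I+\sum_{i\le j}Z_iZ_i^T$. The first step of the next proof is the forward and backward martingale argument of [1]. The second uses Gaussian PAC-Bayes smoothing as in [2, 14], with a prior built from part of the sample.

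**Lemma A.1.** *There is an absolute constant $C_0\ge1$ such that, for every $t\ge1$, with probability at least $1-4e^{-t}$,*

$$N\int\min\{1,x^TQx\}\,d\bar{\mathbf D}\le C_0\big(\mathrm{Tr}(QW_N)+d+t\big)\qquad\text{for all }Q\succeq0.$$

*Proof.* The claim is trivial for $N\le2$. Otherwise let $h=\lfloor N/3\rfloor\ge N/5$. For a random variable $U\in[0,1]$, convexity gives

$$\mathbf E e^{U}\le e^{2\mathbf EU},\qquad\mathbf Ee^{-U}\le e^{-\mathbf EU/2}. \tag{9}$$

*Step 1: leverage of a fresh point.* Define

$$g_j(x)=\frac{x^TW_j^{-1}x}{1+x^TW_j^{-1}x},\qquad\bar g_j=\int g_j\,d\bar{\mathbf D}.$$

The sequence $\bar g_j$ is nonincreasing. By the Sherman–Morrison formula, $U_j:=Z_j^TW_j^{-1}Z_j$ equals $g_{j-1}(Z_j)$.

Let $\mathcal G_j$ be the $\sigma$-field generated by $W_j,Z_{j+1},Z_{j+2},\dots$. Since $\sum_{i\le j}Z_i^TW_j^{-1}Z_i\le d$, exchangeability gives $\mathbf E[U_j\mid\mathcal G_j]\le d/j$. Each $U_i$ with $i>j$ is $\mathcal G_j$-measurable. Conditioning successively on $\mathcal G_{h+1},\dots,\mathcal G_{2h}$ and using (9), we get

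$$\mathbf E\exp\Big(\sum_{j=h+1}^{2h}U_j\Big)\le e^{2d}.$$

Conditioning on the past instead, we get

$$\mathbf E\exp\Big(\sum_{j=h+1}^{2h}\big(\tfrac12\bar g_{j-1}-U_j\big)\Big)\le1.$$

By Markov's inequality and monotonicity, $h\bar g_{2h}\le4(d+t)$ with probability at least $1-2e^{-t}$.

Let $B=\{2h+1,\dots,3h\}$. Apply (9) once more, conditionally on $Z_1,\dots,Z_{2h}$. With overall probability at least $1-3e^{-t}$,

$$\sum_{i\in B}g_{2h}(Z_i)\le2h\bar g_{2h}+t\le9(d+t). \tag{10}$$

*Step 2: smoothing.* Condition on $Z_1,\dots,Z_{2h}$. For $\theta,v\in\mathbf R^d$, put

$$\psi_\theta(x)=\min\{1,(\theta^Tx)^2\},\qquad F(\theta)=\frac h2\int\psi_\theta\,d\bar{\mathbf D}-\sum_{i\in B}\psi_\theta(Z_i),\qquad\pi_v=\mathcal N(v,W_{2h}^{-1}).$$

By (9), $\mathbf Ee^{F(\theta)}\le1$ for each $\theta$. Hence $\int e^Fd\pi_0\le e^t$ with probability at least $1-e^{-t}$. On this event, the Donsker–Varadhan inequality gives, for all $v$,

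$$\int F\,d\pi_v\le t+\mathrm{KL}(\pi_v\|\pi_0)=t+\tfrac12v^TW_{2h}v.$$

Under $\pi_v$, the variable $\theta^Tx$ is symmetric about $v^Tx$. Using this for the lower bound and Jensen's inequality for the upper bound,

$$\tfrac12\psi_v(x)\le\int\psi_\theta(x)\,d\pi_v(\theta)\le\min\{1,(v^Tx)^2+x^TW_{2h}^{-1}x\}\le(v^Tx)^2+2g_{2h}(x).$$

Together with (10), this yields

$$\frac h4\int\psi_v\,d\bar{\mathbf D}\le v^TW_Nv+19(d+t)\qquad\text{for all }v.$$

Finally, average over $v\sim\mathcal N(0,Q)$. A standard Gaussian exceeds $1$ in absolute value with probability more than $1/4$, so the average of $\psi_v(x)$ is at least $\frac14\min\{1,x^TQx\}$. The lemma follows with $C_0=80\cdot19$. ∎

## B Proof of Theorem 3.1

Fix $\varepsilon\in(0,1]$ and put $p=4L/\varepsilon$. Let $\mathcal E$ be the event of Lemma A.1 with $t=p$. Define

$$G=W_N^{-1},\qquad f=\mathrm{Tr}\,G,\qquad\ell(x)=x^TGx,\qquad r(x)=\frac{\|Gx\|^2}f,$$

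$$\omega(x)=\big(1-2\ell(x)-p\,r(x)\big)_+,\qquad J=N\int r\,\omega\,d\bar{\mathbf D}.$$

**Lemma B.1.** *Let $u>0$ be a constant. If $J\ge(1+\varepsilon)f/u$ on $\mathcal E$, then $\mathbf P(f>u)\le\delta/2$.*

*Proof.* Let $\Phi(y)=\min\{1,y/u\}^p$. This function is nondecreasing, and $\Phi(sy)\ge s^p\Phi(y)$ for $s\in[0,1]$.

Put $G_+=W_{N+1}^{-1}$ and $f_+=\mathrm{Tr}\,G_+\le f$. Since $\sum_{i\le N+1}\|G_+Z_i\|^2\le\mathrm{Tr}(G_+^2W_{N+1})=f_+$, exchangeability gives

$$\mathbf E\,\Phi(f)\ge\mathbf E\,\Phi(f_+)\ge N\,\mathbf E\Big[\Phi(f_+)\frac{\|G_+Z_{N+1}\|^2}{f_+}\Big].$$

Evaluate $\ell$, $r$ and $\omega$ at $Z_{N+1}$. By the Sherman–Morrison formula,

$$f_+=f\Big(1-\frac r{1+\ell}\Big),\qquad\|G_+Z_{N+1}\|^2=\frac{fr}{(1+\ell)^2}.$$

Hence $\Phi(f_+)\ge(1-pr)_+\Phi(f)$ and $\|G_+Z_{N+1}\|^2/f_+\ge r(1-2\ell)_+$. The product of these lower bounds is at least $\Phi(f)\,r\omega$. Integrating over $Z_{N+1}$, we obtain

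$$\mathbf E\big[\Phi(f)(J-1)\big]\le0. \tag{11}$$

We bound the integrand in (11) from below in three cases.

- Off $\mathcal E$, it is at least $-1$.
- On $\mathcal E\cap\{f>u\}$, it is at least $\varepsilon$.
- On $\mathcal E\cap\{f\le u\}$, put $y=(1+\varepsilon)f/u$. The integrand is at least $(1+\varepsilon)^{-p}y^p(y-1)\ge-(1+\varepsilon)^{-p}/p$.

Therefore

$$\mathbf P(f>u)\le\Big(1+\frac1\varepsilon\Big)\mathbf P(\mathcal E^c)+\frac{(1+\varepsilon)^{-p}}{p\varepsilon}\le\frac8\varepsilon e^{-4L/\varepsilon}+\frac{e^{-2L}}{4L}\le8e^{-4L}+\frac{e^{-2L}}4\le\frac\delta2.\qquad∎$$

In both parts below, $u$ does not depend on $\eta$. As $\eta\downarrow0$, the variable $f$ increases to the right-hand side of (8). So once the hypothesis of Lemma B.1 is verified, we get $\mathbf P(\mathcal R(S)>u)\le\delta/2+\delta/e<\delta$.

**Proof of (a).** Let $u=V_m(k\bar{\mathbf D})$, which we may assume is finite. Take $\varepsilon=\sqrt{L/k}$, so that $p=4\sqrt{kL}$.

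We have $1-\omega(x)=\min\{1,x^TQx\}$ with $Q=2G+pG^2/f$, and $\mathrm{Tr}(QW_N)=2d+p$. Lemma A.1 holds for all $Q$ simultaneously, so on $\mathcal E$,

$$N\int(1-\omega)\,d\bar{\mathbf D}\le C_0(3d+2p).$$

The measure $\nu=\frac N{1+\varepsilon}\,\omega\bar{\mathbf D}$ satisfies $\nu\le k\bar{\mathbf D}$. Its mass is at least $N-C_0(3d+2p)-\varepsilon k$, which is at least $k-m$ when $C$ is large enough. By (4) and the definition of $V_m$,

$$\frac{fJ}{1+\varepsilon}=\int\|Gx\|^2d\nu\ge T_m(G,k\bar{\mathbf D})\ge\frac{f^2}u.$$

This is the hypothesis of Lemma B.1. ∎

**Proof of (b).** Note that $\kappa\ge1$. Take $\varepsilon=\sqrt{\kappa L/k}$, so that $\kappa p=4\sqrt{\kappa kL}$. For large $C$, positivity of the denominator implies $\varepsilon\le1$ and $8C_0\kappa(d+p)\le N$.

Work on $\mathcal E$. For $v\ne0$, apply Lemma A.1 to $Q=vv^T/(\kappa\,v^THv)$. The inequality $\min\{1,y\}\ge y-y^2/4$ gives

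$$\frac{3N}{4\kappa}\le C_0\Big(\frac{v^TW_Nv}{\kappa\,v^THv}+d+p\Big).$$

Thus $NH\preceq2C_0W_N$. Writing $\bar\ell$ and $\bar r$ for the means of $\ell$ and $r$ under $\bar{\mathbf D}$, we get

$$\bar\ell=\mathrm{Tr}(GH)\le\frac{2C_0d}N,\qquad\frac f{\mathrm{Tr}(H^{-1})}\le\bar r=\frac{\mathrm{Tr}(G^2H)}f\le\frac{2C_0}N.$$

The lower bound on $\bar r$ is (2).

Both $\ell$ and $r$ are sums of squares of linear forms. By the triangle inequality in $L^2(\bar{\mathbf D})$, their $L^2$ norms are at most $\sqrt\kappa\,\bar\ell$ and $\sqrt\kappa\,\bar r$. Cauchy–Schwarz then gives

$$J\ge N\bar r\,(1-2\kappa\bar\ell-p\kappa\bar r)\ge\frac f{\mathrm{Tr}(H^{-1})}\big(N-2C_0\kappa(2d+p)\big).$$

Finally, for large $C$,

$$\frac{N-2C_0\kappa(2d+p)}{1+\varepsilon}\ge N-2C_0\kappa(2d+p)-\varepsilon k\ge k-C\big(\kappa d+\sqrt{\kappa kL}\big).$$

So Lemma B.1 applies with $u$ equal to the claimed bound. ∎

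## C Proof of Theorem 3.3

Write $V=V_m(n\mathbf D)$ and $T(G)=T_m(G,n\mathbf D)$. Since $V<\infty$, we have $m<k$ and $T(G)>0$ for all $G$. By (5),

$$\tau:=m-(k-N)-d/\gamma\ \ge\ 18\,dL+\sqrt{kL}.$$

*Step 1: a deterministic inequality.* Take any $G$, any $b$ satisfying (6), and any threshold rule for $G$. Let $M=N\,\mathbf E_{\bar{\mathbf D}}[w(X)XX^T]$. We claim that

$$M\preceq G^{-1}\quad\Longrightarrow\quad\mathrm{Tr}\,G\ge T(G)+b\tau. \tag{12}$$

By (6), $q_{G,n\mathbf D}$ is at least $b$ on $(0,m)$ and at most $b$ on $(m,k)$. It agrees with $q_{G,k\bar{\mathbf D}}$ on $(0,k)$, so

$$k\int\min\{\|Gx\|^2,b\}\,d\bar{\mathbf D}=mb+T(G).$$

Let $F=\{x:w(x)\,x^TGx=\gamma\}$. Then $\gamma N\bar{\mathbf D}(F)\le\mathrm{Tr}(GM)\le d$. Off $F$, we have $w(x)\|Gx\|^2=\min\{\|Gx\|^2,b\}$. Hence

$$\mathrm{Tr}\,G\ge\mathrm{Tr}(G^2M)=N\int w(x)\|Gx\|^2d\bar{\mathbf D}\ge mb+T(G)-(k-N)b-\frac{bd}\gamma,$$

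which is (12).

*Step 2: existence.* Put $\eta=1/(2V)$, and consider the compact convex set

$$\mathcal K=\{M:0\preceq M\preceq nI\}\times\big[0,\ nd/(m\eta^2)\big].$$

Given $(M,b)\in\mathcal K$, raise to $\eta$ every eigenvalue of $M$ that is below $\eta$. Let $G$ be the inverse of the resulting matrix, and define $w$ from $(G,b)$ as in (7). Let $\Psi(M,b)$ be the set of pairs $(M',b')$ such that:

- $M'=N\,\mathbf E_{\bar{\mathbf D}}[w(X)XX^T]$ for some threshold rule for $G$;
- $b'\ge0$ satisfies (6) for $G$.

We have $M'\preceq nI$ because $N\bar{\mathbf D}\le n\mathbf D$. Markov's inequality gives $mb'\le n\,\mathrm{Tr}(G^2)\le nd/\eta^2$. So $\Psi(M,b)\subseteq\mathcal K$.

The admissible rules are the maximizers of the linear functional in (3). The admissible $b'$ are the minimizers on $[0,\infty)$ of the convex function $y\mapsto my+n\int(\|Gx\|^2-y)_+\,d\mathbf D$. Therefore $\Psi(M,b)$ is nonempty and convex.

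We next check that the graph of $\Psi$ is closed. Suppose $(M_j,b_j)\to(M,b)$, and that points $(M_j',b_j')\in\Psi(M_j,b_j)$, obtained from rules $a_j$, converge to $(M',b')$. Then $G_j\to G$. By dominated convergence, $\|G_jx\|^2\to\|Gx\|^2$ and $w_j(x)xx^T\to w(x)xx^T$ in $L^1(\mathbf D)$.

The rules form a weakly compact subset of $L^2(\mathbf D)$, so a subsequence of $a_j$ converges weakly to a rule $a$. As $0\le a_j\le1$, along this subsequence $\int ga_j\,d\mathbf D\to\int ga\,d\mathbf D$ for every $g\in L^1(\mathbf D)$. Thus $a$ maximizes (3) for $G$ and produces $M'$. The convex function above is jointly continuous in $(G,y)$, so $b'$ minimizes it. Hence $(M',b')\in\Psi(M,b)$.

Kakutani's theorem now gives a point $(M,b)\in\Psi(M,b)$. By construction $M\preceq G^{-1}$, so (12) yields

$$\mathrm{Tr}\,G\ge T(G)\ge(\mathrm{Tr}\,G)^2/V.$$

Therefore $\mathrm{Tr}\,G\le V$, and every eigenvalue of $G^{-1}$ is at least $2\eta$. No eigenvalue of $M$ was raised, so $M=G^{-1}$ and (6)–(7) hold.

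*Step 3: concentration.* Take any solution of (6)–(7). Since $T(G)>0$, we have $b>0$. With $Z_i$ as in Appendix A, put

$$y_i=\sqrt{w(Z_i)}\,G^{1/2}Z_i,\qquad\Delta=\sum_{i\le N}y_iy_i^T-I.$$

By (7), $\mathbf E\Delta=0$, $\|y_i\|^2\le\gamma$ and $0\le y_i^TGy_i\le b$. We use three inequalities.

First, the matrix Chernoff bound [20] concerns a sum of independent positive semidefinite matrices of norm at most $\gamma$. If the sum has mean $I$, then its smallest eigenvalue is below $1/2$ with probability at most $de^{-1/(8\gamma)}$. So $I+\Delta\succeq I/2$, except with probability $e^{-2L}$.

Second, Hoeffding's inequality gives $-\mathrm{Tr}(G\Delta)\le b\sqrt{kL}$, except with probability $e^{-2L}$.

Third, we use Bernstein's inequality in Hilbert space [15]. If $\zeta_i$ are independent and centered, with $\|\zeta_i\|\le K$ and $\sum\mathbf E\|\zeta_i\|^2\le s^2$, then $\|\sum\zeta_i\|\le s\sqrt{2t}+2Kt/3$ except with probability $2e^{-t}$. Apply it in Frobenius norm to the centered versions of $G^{1/2}y_iy_i^T$. Since $\|G^{1/2}y_iy_i^T\|_F^2\le b\|y_i\|^2$, we may take $K=2\sqrt{b\gamma}$ and $s^2=bd$. With $t=2L$, this gives

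$$\|G^{1/2}\Delta\|_F\le2\sqrt{bdL}+\tfrac83L\sqrt{b\gamma}\le3\sqrt{bdL},$$

except with probability $2e^{-2L}$.

These three bounds and (8) hold together with probability at least $1-\delta/e-4e^{-2L}\ge1-\delta$. On this event,

$$(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta\preceq I-\Delta+2\Delta^2.$$

Since $\sum_{i\le N}Z_iZ_i^T\succeq G^{-1/2}(I+\Delta)G^{-1/2}$, it follows that

$$\mathcal R(S)\le\mathrm{Tr}\big(G(I+\Delta)^{-1}\big)\le\mathrm{Tr}\,G+b\sqrt{kL}+18\,bdL\le\mathrm{Tr}\,G+b\tau.$$

By (12), the right-hand side is at most $2\,\mathrm{Tr}\,G-T(G)\le(\mathrm{Tr}\,G)^2/T(G)\le V$. ∎

## D Proofs of Corollaries 3.2 and 3.4

*Proof of Corollary 3.2.* Under $\bar{\mathbf D}$, the direction $\Theta=X/\|X\|$ is uniform on the sphere and independent of $\|X\|$. Hence $H=\phi I$.

The density of $\|X\|$ is proportional to $s^{d-1}e^{-s^2/2}$ on $[\Gamma,\infty)$, and is therefore log-concave. Every nonnegative variable $U$ with a log-concave density satisfies $\mathbf EU^4\le6(\mathbf EU^2)^2$ [6]. Also $\mathbf E\Theta_1^4\le3(\mathbf E\Theta_1^2)^2$. So Theorem 3.1(b) applies with $\kappa=18$.

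Finally, $V_0(n\mathbf D)\le V_0(k\bar{\mathbf D})=d/(\phi k)$. Taking $G=I$ and using (3) gives the reverse inequality. ∎

*Proof of Corollary 3.4.* For large $C$, the hypothesis $\rho<1$ implies $m\le k/2$. We use the dilation inequality of [9, 5]: for a log-concave probability measure $\mathbf D$, a symmetric convex set $K$ and $t\ge1$,

$$1-\mathbf D(tK)\le(1-\mathbf D(K))^{(t+1)/2}.$$

Fix $G$ and write $q=q_{G,n\mathbf D}$. Let $K=\{x:\|Gx\|^2\le q(k/2)\}$, so that $1-\mathbf D(K)=k/(2n)\le1/2$. For $0<s\le k/2$, take $t=1+2\log_2(k/(2s))$. Then

$$n\big(1-\mathbf D(tK)\big)\le\frac k2\,2^{-(t-1)/2}=s.$$

Hence $q(s)\le t^2q(k/2)\le2t^2\,T_0(G,n\mathbf D)/k$. Integrating over $s\in(0,m)$ gives $T_m(G,n\mathbf D)\ge(1-\rho)\,T_0(G,n\mathbf D)$.

As $G$ was arbitrary, $V_m(n\mathbf D)\le V_0(n\mathbf D)/(1-\rho)$. This is finite, because the constant rule shows that $V_0(n\mathbf D)\le d/k$. Now apply Theorem 3.3. ∎

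## E Proof of Theorem 4.1

*(a)* For any algorithm, the measure $\nu(A)=\mathbf E\,|\{i\in S:X^i\in A\}|$ satisfies $\nu\le n\mathbf D$ and has mass at most $k$. So $\mathbf E\sum_{i\in S}\|GX^i\|^2\le T_0(G,n\mathbf D)$ for every $G$. By (2) and Jensen's inequality, $\mathbf E\,\mathcal R(S)\ge V_0(n\mathbf D)$.

By the weak compactness used in Appendix C, the matrices $H$ induced by rules form a compact convex set. This set contains $I$. Let $H$ minimize $\mathrm{Tr}(H^{-1})$ over it. The first-order condition says that $\mathrm{Tr}(H^{-2}H')\le\mathrm{Tr}(H^{-1})$ for every $H'$ in the set.

By (3), the minimizing rule is a threshold rule for $G=H^{-1}$, and $T_0(G,n\mathbf D)=k\,\mathrm{Tr}(H^{-1})$. Thus

$$V_0(n\mathbf D)\ge\mathrm{Tr}(H^{-1})/k=V_0(k\bar{\mathbf D})\ge V_0(n\mathbf D).$$

*(b)* Fix $v<V_m(n\mathbf D)$, and choose $G$ with $(\mathrm{Tr}\,G)^2/T_m(G,n\mathbf D)\ge v$. Write $q=q_{G,n\mathbf D}$. We may represent the values $\|GX^i\|^2$ as $q(U_i)$, with $U_i$ i.i.d. uniform on $(0,n)$.

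Let $K(s)=|\{i:U_i\le s\}|$. By Bernstein's inequality, $K(k)\le k+\sqrt{2kL}+L$, except with probability $e^{-L}$. Given $K(k)$, the one-sided Dvoretzky–Kiefer–Wolfowitz inequality [11] gives

$$K(s)\le\frac sk\,K(k)+\sqrt{K(k)L/2}\qquad\text{for all }s\le k,$$

except with probability $e^{-L}$. Since $L\le k$, with probability at least $1-\delta$ we have $K(s)\le s+4\sqrt{kL}$ for all $s\le k$.

Let $R$ index the $m+\lceil4\sqrt{kL}\rceil$ smallest $U_i$, or all of them if there are fewer. For $j\le k-m$, the $j$-th smallest remaining $U_i$ is then at least $m+j$. So the $k-m$ largest remaining values of $\|GX^i\|^2$ sum to at most

$$\sum_{j=1}^{k-m}q(m+j)\le T_m(G,n\mathbf D).$$

Any $k$ remaining values therefore sum to at most $\frac k{k-m}T_m(G,n\mathbf D)$. By (2), $\mathcal R(S')\ge(1-m/k)\,v$ for every admissible $S'$.

We have shown that $\max_R\min_{S'}\mathcal R(S')\ge(1-m/k)\,v$ with probability at least $1-\delta$. These events decrease as $v\uparrow V_m(n\mathbf D)$, and the claim follows. ∎

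## F Proof of Theorem 4.3

*(a)* Put $\theta=3/\kappa$, $h=\theta k$ and $\lambda=L/10$. Then $\theta\le1/2$, $\lambda\ge36$ and $d+L\le h/6$.

Let $X$ be uniform on $\{-1,1\}^d$ with probability $h/n$, and zero otherwise. Whitening multiplies both sides of each claimed inequality by the same scalar, so we omit it. The rule accepts every nonzero point and accepts zero with probability $(k-h)/(n-h)$. This is a threshold rule with $\Gamma=0$. It has $H=\theta I$ and

$$\mathbf E_{\bar{\mathbf D}}(v^TX)^4\le3\theta\|v\|^4=\kappa\,(v^THv)^2.$$

It suffices to bound $\mathcal R(S')$ from below when $S'$ is the whole stream. The number $B$ of nonzero observations is binomial with mean $h$ and success probability at most $1/2$. For such a variable, the reverse Chernoff bound of [7] states that $\mathbf P(B\le(1-s)h)\ge e^{-9s^2h}$ whenever $0<s\le1/2$ and $s^2h\ge3$. Hence $B\le h-\sqrt{h\lambda}$ with probability at least $e^{-9\lambda}$.

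Condition on such a value of $B$. If $B<d$, the error is infinite. Otherwise the nonzero observations form a $B\times d$ matrix of independent signs. For each $j$, choose a $(d-1)$-dimensional subspace of $\mathbf R^B$ that contains the columns other than the $j$-th and depends only on them. Let $\chi_j$ be the squared distance from column $j$ to this subspace.

Given the other columns, $\chi_j$ is the quadratic form of a projection of rank $B-d+1$, evaluated at a vector of independent signs. So it has mean $B-d+1$ and variance at most $2h$. The average $\bar\chi$ of the $\chi_j$ has the same mean, and its variance is also at most $2h$. By Chebyshev's inequality, with probability at least $1/2$,

$$\bar\chi\le B-d+1+2\sqrt h\le h-z,\qquad z:=d+\tfrac12\sqrt{h\lambda}\le h/4.$$

If the matrix has full rank, then $\mathcal R(S')=\sum_j1/\chi_j\ge d/\bar\chi$. Otherwise $\mathcal R(S')=\infty$. So, with probability at least $\frac12e^{-0.9L}>\delta$,

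$$\mathcal R(S')\ge\frac d{h-z}=\frac{\mathrm{Tr}(H^{-1})}{k-z/\theta},\qquad\frac z\theta=\frac{\kappa d}3+\frac12\sqrt{\frac{\kappa kL}{30}}.$$

This proves the first claim.

For the second, let $m\le z/3\le h/12$. Removing mass at most $m$ from $k\bar{\mathbf D}$ leaves a second moment matrix $h(I-A)$, where $A\succeq0$ and $\mathrm{Tr}\,A\le dm/h$. By Cauchy–Schwarz, $\|A\|\le\sqrt{3m/h}\le1/2$, so $(I-A)^{-1}\preceq I+2A$. By (2) and (4),

$$V_m(k\bar{\mathbf D})\le\frac dh\Big(1+\frac{2m}h\Big)<\frac d{h-z}.$$

For $\kappa=6$ we have $z/3\ge c(d+\sqrt{kL})$, as required.

*(b)* Let $X$ be uniform on $\{\pm\sqrt d\,e_j:1\le j\le d\}$. Each coordinate axis has mass $n/d\ge k$ under $n\mathbf D$. So for $s<k$,

$$q_{G,n\mathbf D}(s)=d\max_j\|Ge_j\|^2\ge\mathrm{Tr}(G^2)\ge(\mathrm{Tr}\,G)^2/d.$$

This gives $V_m(n\mathbf D)\le d/(k-m)$.

For any rule, at least $d/2$ axes have $\bar{\mathbf D}$-probability at most $2/d$. The labeled observations are among $Z_1,\dots,Z_k$. Each of these axes is missed by $Z_1,\dots,Z_k$ with probability at least

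$$(1-2/d)^k\ge e^{-4k/d}\ge4\delta/d.$$

Multinomial counts are negatively associated [3]. The probability that all axes are hit is therefore at most

$$(1-4\delta/d)^{d/2}\le e^{-2\delta}<1-\delta.$$

If an axis is missed, then $\mathcal R(S)=\infty$. ∎
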